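# A Short Regret Proof for Age-of-Information Scheduling under Non-Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Age-of-Information (AoI) scheduling of $M$ sources for $T$ slots over channels whose unknown success probabilities are at least $p$ and have total variation at most $V_T$. For the coupled model, in which each source has its own channel, Wang, Zhang, Cheng, and Zhao proved that an optimistic scheduler with age cap $Q$ has regret $O(p^{-M}M^{7/3}Q(1+\log(MT))V_T^{1/3}T^{2/3})$ against the finite-horizon oracle. We give a short proof of this theorem for the same scheduler and the same oracle. Unrolling the Bellman equation for $Q$ slots yields every bias estimate that is needed. Evaluating the learner and the oracle with the same bias function cancels the average cost. A one-slot drift inequality then removes the cap. The argument also replaces $p^{-M}$ by $p^{-1}$ and permits a cap that is polynomial in $M$. A separate counting identity recovers the known-budget bounds for the single-source and decoupled models.

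## I. Introduction

A receiver that monitors several sources needs recent information from each of them. AoI measures how old that information is [1]. Over wireless links, the scheduler must keep the ages small while learning success probabilities that change with time.

Wang, Zhang, Cheng, and Zhao [2] analyze this problem in three models. In the single-source and decoupled multi-source models, AoI regret reduces to the regret of a drifting bandit. In the coupled multi-source model, the choice of a source fixes the channel, and the problem becomes a Markov decision process (MDP) with unbounded state. Their principal result [2, Th. 5] bounds the regret of a scheduler that plans optimistically with ages capped at $Q$.

Any proof of that result faces three difficulties. The effect of an estimation error on future ages must be bounded. The learner must be compared with an oracle that knows the whole channel path. Finally, the actual ages must be controlled, although the planner cannot see beyond the cap. We give a short argument for each.

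### A. Related Work

*AoI scheduling under known parameters.* Kadota *et al.* [3] analyze oldest-first and stationary randomized schedules over unreliable channels. We use the uniform randomized schedule as a comparison policy. Hsu, Modiano, and Duan [4] approximate an AoI MDP by capping the ages and establish monotonicity of its value function. Their approximation result is asymptotic in the cap, whereas a regret bound needs explicit estimates.

*AoI bandits.* AoI regret for stationary channels is studied in [5], [6]. Our counting identity extends the single-source tail-sum formula of [5]. From [6] we take the common channel randomness and the idea of charging a missed update by its size times its duration. The variation budget and the REXP3 policy are due to Besbes, Gur, and Zeevi [7].

*Optimistic reinforcement learning and drift analysis.* Our treatment of confidence radii and doubling episodes follows UCRL2 [8]. Ortner, Gajane, and Auer [9] compare a non-stationary oracle with the optimistic gain by means of confidence sets enlarged by the variation. We instead apply the learner's Bellman inequality along the oracle's trajectory. This is the classical verification argument [10, Sec. 8.4], and a similar decomposition is used in episodic learning [11]. Our overflow estimate is an instance of Hajek's exponential drift method [12], derived here directly.

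*Relation to the original proof.* The only earlier proof of the coupled bound known to us is [2, App. D]. The model and the scheduler are from that paper. So are three ideas that we keep: splitting regret into capped regret and overflow, the coalescence of capped states within $Q$ slots, and bounding a bias increment through the quadratic cost of a long wait. Table I lists the arguments that are no longer needed.

### B. Our Contributions

- For the coupled model, we prove [2, Th. 5] in full. The only outside facts used are Hoeffding's lemma and the solvability of the optimality equation that defines the scheduler.
- The same proof gives a non-asymptotic bound in which neither the regret nor the required cap is exponential in $M$.
- For the other two models, one identity gives the optimality of Max-Age and the four regret transfers [2, Lemmas 1–4].

Section II fixes the model, Section III treats the first two systems, Section IV states the main theorem, and Section V concludes. The main proof is Appendix B. It is independent of Section III and Appendix A.

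## II. System Model

There are $M$ sources, $K\ge2$ channels, and $T\ge2$ slots. In slot $t$, the scheduler uses its past observations to pick one source and one channel. If it picks channel $k$, the success indicator $X_t$ is a fresh Bernoulli variable with mean $\mu_k(t)$. These service rates are fixed in advance and hidden from the scheduler.

The *decoupled* model allows every source–channel pair, and the *single-source* model is its case $M=1$. In the *coupled* model, $K=M\ge2$ and source $i$ must use channel $i$.

### A. AoI Dynamics and Regret

All ages start at $A_i(1)=1$. If source $i$ is delivered in slot $t$, then $A_i(t+1)=1$. Otherwise $A_i(t+1)=A_i(t)+1$. Let $Y(t):=\sum_iA_i(t)$ be the sum-AoI.

The oracle minimizes $\sum_{t\le T}\mathbb E[Y(t)]$ among causal policies that know all service rates. A star marks its quantities. The AoI regret of a policy $\pi$ is
$$
R^\pi(T):=\sum_{t=1}^T\mathbb E[Y(t)-Y^\star(t)].
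$$

### B. Channel Assumptions

**Assumption 1 (Drifting service rates).** $\sum_{t<T}\|\mu(t+1)-\mu(t)\|_\infty\le V_T$. In asymptotic statements, $V_T=\Theta(T^\alpha)$ with $0<\alpha<1$.

**Assumption 2 (Bounded service rates).** All rates lie in $[p,P]$, where $0<p<P<1$.

**Remark 1 (Common channel randomness).** We run the learner and the oracle on one probability space. Given i.i.d. uniform variables $U_t\in[0,1]$, channel $k$ succeeds in slot $t$ exactly when $U_t\le\mu_k(t)$. This preserves the law of each trajectory. The $\sigma$-field $\mathcal F_t$ contains both histories and both slot-$t$ actions, and is independent of $U_t$.

### C. Notations

We write $[n]:=\{1,\ldots,n\}$ and $x^+:=\max\{x,0\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural unless a base is shown, and $\widetilde O$ hides logarithmic factors.

## III. Single-Source and Decoupled AoI Bandits

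Let $k_t$ be the selected channel, and define the channel regret
$$
R^\pi_{\rm ch}(T):=\sum_{t=1}^T\mathbb E\big[\max_k\mu_k(t)-\mu_{k_t}(t)\big].
$$
A Max-Age policy always selects an oldest source.

**Lemma 1.** *In the decoupled model with $M\ge1$, Max-Age with a best channel is an oracle. Every causal policy satisfies*
$$
R^\pi(T)\ge\tfrac12M(M+1)\big(R^\pi_{\rm ch}(T)-2M\big),
$$
*and every Max-Age policy satisfies*
$$
R^\pi(T)\le 2Mp^{-2}\big((M+\log T)R^\pi_{\rm ch}(T)+1\big).
$$

The proof, in Appendix A.1, writes cumulative AoI as a sum over time windows of the number of sources not delivered in the window. Both inequalities then follow by counting the windows that contain a missed success. Together with the bandit bounds of [7], the lemma gives [2, Ths. 1–4].

**Theorem 1 (Single-source and decoupled bounds).** *As $T\to\infty$, every causal policy has AoI regret $\Omega(M^2(KV_T)^{1/3}T^{2/3})$ on some admissible rate sequence. Max-Age with REXP3 channel selection has AoI regret $\widetilde O(M^2(KV_T)^{1/3}T^{2/3})$.*

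## IV. Coupled Source-Channel AoI MDP

### A. Optimistic Scheduler for the Capped Process

Fix an integer cap $Q$, and let $S(t)\in[Q]^M$ have coordinates $\min\{A_i(t),Q\}$. A capped state $s$ costs $c(s):=\sum_is_i$. A failure moves it to $f(s)$, where $f(s)_i:=\min\{s_i+1,Q\}$. A delivery of source $i$ moves it to $r_i(s)$, which is $f(s)$ with coordinate $i$ set to $1$.

For constant rates $\nu\in[p,P]^M$, the average-cost optimality equation (ACOE) is
$$
\lambda+h(s)=c(s)+h(f(s))-\max_i\nu_iD_i(s),\qquad D_i(s):=h(f(s))-h(r_i(s)).\tag{1}
$$
Since $Q$ consecutive failures lead from any state to $(Q,\ldots,Q)$, this MDP is unichain. The ACOE of a finite unichain MDP has a solution $(\lambda,h)$ [10, Sec. 8.4]. Any solution may be used. We normalize the bias $h$ by $h(\mathbf 1)=0$, which leaves the reset benefits $D_i$ unchanged.

**Algorithm 1** ([2, Alg. 4]). The parameters are the cap $Q$, a block length $L\in[T]$, a numerical constant $C\ge1$, and $\delta=T^{-3}$. Put $\ell:=\log(MT/\delta)$. Split the horizon into $\lceil T/L\rceil$ blocks of at most $L$ slots. In each block, repeat the following episode until the block ends.

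1. At the start of episode $k$, let $N_{k,i}$ and $\widehat\mu_{k,i}$ be the number of attempts and the success fraction of source $i$ in the current block.
2. If $N_{k,i}=0$, set $q_{k,i}:=P$. Otherwise let $q_{k,i}$ be the point of $[p,P]$ nearest to $\widehat\mu_{k,i}+\beta_{k,i}$, where $\beta_{k,i}:=C\sqrt{\ell/N_{k,i}}$.
3. Solve (1) for $\nu=q_k$, obtaining $\lambda_k$, $h_k$, and $D_{k,i}$.
4. In each slot, select the smallest index $I_t$ maximizing $q_{k,i}D_{k,i}(S(t))$. End the episode when the block ends or the count of some source $i$ reaches $\max\{1,2N_{k,i}\}$.

The choices made in [2] are
$$
L=\min\{T,\lceil M^{1/3}(T/V_T)^{2/3}\rceil\},\qquad
Q=\big\lceil C_{p,P}\big(M^6p^{-2M}+Mp^{-M}(1+\log T)\big)\big\rceil,\tag{2}
$$
where $C$ and $C_{p,P}$ are sufficiently large constants.

### B. AoI-Regret Upper Bound

**Theorem 2 (Coupled system upper bound).** *Suppose that*
$$
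Q\ge1600M^4p^{-3}+8Mp^{-1}\log T.\tag{3}
$$
*Then, for every $L\in[T]$, Algorithm 1 satisfies*
$$
R^\pi(T)\le\frac{3M^2Q}{p}\left(25\,CT\sqrt{\frac{M\ell}{L}}+2LV_T\right).\tag{4}
$$
*In particular, if $L$ has order $M^{1/3}(T/V_T)^{2/3}$, then*
$$
R^\pi(T)=O\big(p^{-1}M^{7/3}Q\sqrt{\log(MT)}\;V_T^{1/3}T^{2/3}\big).\tag{5}
$$

The cap in (2) satisfies (3) once $C_{p,P}\ge1600$, because $M\ge2$. By Assumption 1, the block length in (2) has the required order. Hence (5) implies the bound
$$
O\big(p^{-M}M^{7/3}Q(1+\log(MT))V_T^{1/3}T^{2/3}\big)
$$
of [2, Th. 5]. For fixed $M,p,P$, that cap is $O(\log T)$, so the regret is $\widetilde O(V_T^{1/3}T^{2/3})$.

The proof starts from the fact that the capped process forgets its initial state in $Q$ slots. Up to an additive constant, the bias is the value of a $Q$-slot problem, and uniform random scheduling bounds this value by $3M^2Q/p$. This one estimate controls the average cost, the bias span, and the bias increments. The span converts rate errors into capped regret. The increment bound shows that the selected source is old whenever the sum-AoI is large, so the sum-AoI has negative drift well below the cap. Appendix B gives the complete argument.

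**Table I. Ingredients of the two proofs.**

| Task | Proof in [2, App. D] | Present proof |
|---|---|---|
| Bias estimates | Hitting time of a reference state, stopped telescoping sums, reverse comparison, renewal-reward formula, meeting-time tail sum | One $Q$-slot identity and one comparison policy |
| Oracle comparison | Frozen MDP per block, continuity and monotonicity of the average cost in the rates, auxiliary rate vector | One subtraction, in which the average cost cancels |
| Overflow | Pairwise score separation, pigeonhole argument on runs of $M$ successes, repeated clearing windows | One-slot drift of the sum-AoI |

## V. Conclusion

The coupled regret bound follows from a finite-horizon formula for the bias and two one-slot inequalities. The factor $p^{-M}$ in the earlier analysis comes from waiting for $M$ consecutive successes, and it disappears with that step. We do not claim that the remaining dependence on $M$ and $Q$ is optimal.

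## Appendix A. Single-Source and Decoupled System Proofs

### A.1. Proof of Lemma 1

**Step 1: Count windows.** For $1\le a\le t\le T$, let $N(a,t)$ be the number of successes in the window $[a,t)$. The age $A_i(t)$ equals the number of $a\in[t]$ for which $[a,t)$ contains no delivery of source $i$. Therefore
$$
Y(t)\ge\sum_{a=1}^t\big(M-N(a,t)\big)^+.
$$
Max-Age attains equality, since any $M$ consecutive deliveries under it go to distinct sources. Under Remark 1, using a best channel maximizes every $N(a,t)$, which identifies the oracle. Thus
$$
R^\pi(T)\ge\sum_{a\le t}\mathbb E[g(a,t)],\qquad g(a,t):=(M-N(a,t))^+-(M-N^\star(a,t))^+,
$$
with equality for Max-Age policies. Put $\Delta_u:=X_u^\star-X_u\in\{0,1\}$. Then $\sum_u\mathbb E[\Delta_u]=R^\pi_{\rm ch}(T)$ and
$$
0\le g(a,t)\le\sum_{a\le u<t}\Delta_u.\tag{A.1}
$$

**Step 2: Lower bound.** The second inequality in (A.1) is an equality when $t-a\le M$. Each slot $u$ with $M\le u\le T-M$ lies in $M(M+1)/2$ such windows. Fewer than $2M$ slots are excluded, which gives the lower bound.

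**Step 3: Upper bound.** Extend the i.i.d. sequence $U_v$ to all integers, and mark slot $v$ if $U_v\le p$. Every channel succeeds in a marked slot, so $g(a,t)=0$ if the window contains $M$ marks. Let $B_u^-$ and $B_u^+$ be the distances from $u$ to the $M$-th mark strictly before it and strictly after it. At most $B_u^-B_u^+$ windows containing $u$ have $g\ne0$. The variable $B_u^+$ has mean $M/p$ and is independent of $(\Delta_u,B_u^-)$. For a Max-Age policy and any $w>0$, it follows that
$$
R^\pi(T)\le\frac Mp\sum_{u=1}^T\mathbb E[\Delta_uB_u^-]
\le\frac Mp\Big(wR^\pi_{\rm ch}(T)+T\,\mathbb E[(B_1^--w)^+]\Big).
$$
Since $B_1^-$ is a sum of $M$ independent geometric variables,
$$
\mathbb E[e^{pB_1^-/2}]=\Big(\frac{p}{e^{-p/2}-1+p}\Big)^M\le2^M.
$$
Take $w=(2/p)(M+\log T)$. The inequality $x^+\le(2/p)e^{px/2}$ gives $\mathbb E[(B_1^--w)^+]\le2/(pT)$. ∎

### A.2. Proof of Theorem 1

We use [7, Ths. 1 and 2]. For $K$ Bernoulli arms with means in $[0,1]$ and variation budget $V_T\in[1/K,T/K]$, every policy has worst-case regret $\Omega((KV_T)^{1/3}T^{2/3})$, and REXP3 has regret $O((KV_T\log K)^{1/3}T^{2/3})$.

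To move the lower bound into $[p,P]$, turn each bandit reward $x$ into a transmission that succeeds with probability $p+(P-p)x$. Any scheduler then defines a bandit policy. The resulting rates are admissible, and the channel regret is $P-p$ times the bandit regret. Lemma 1 now gives both claims. ∎

## Appendix B. Coupled Multi-Source System Proof

We bound the bias first, then the capped regret, and then the overflow. Throughout,
$$
H:=3M^2Q/p.
$$

### B.1. Bias Structure

**Lemma 2 (Bias bounds).** *Let $(\lambda,h)$ solve (1) for some $\nu\in[p,P]^M$, with $h(\mathbf 1)=0$. Then $0\le h(s)\le H$ and $0\le D_i(s)\le H$ for all $s$ and $i$. Moreover, if $j$ maximizes $\nu_jD_j(s)$, then*
$$
c(s)\le H/Q+s_j\sqrt{2H}.\tag{B.1}
$$

*Proof.* **Step 1: Unroll the ACOE.** A *plan* $\rho$ is a possibly randomized rule that chooses $Q$ successive actions using only its earlier actions and their outcomes. Under the rates $\nu$, the law of these actions and outcomes does not depend on the initial state $s$. Let $s(u)$ be the state after $u$ transmissions. Iterating (1) $Q$ times gives
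$$
Q\lambda+h(s)=\min_\rho F_\rho(s),\qquad
F_\rho(s):=\mathbb E_\rho\Big[\sum_{u=0}^{Q-1}c(s(u))+h(s(Q))\Big].\tag{B.2}
$$
The minimum is attained by always taking a maximizer in (1). Once $s$ is fixed, this rule is a plan, which we call $\rho_s$.

Let $\sigma_i\in[Q]$ be the index of the first transmission that delivers source $i$, with $\sigma_i=Q$ if there is none. Then
$$
s_i(u)=\min\{s_i+u,Q\}\ge u+1\qquad\text{for }0\le u<\sigma_i.\tag{B.3}
$$
For $\sigma_i\le u\le Q$, the value $s_i(u)$ does not depend on $s$: either source $i$ has been reset, or $u=Q$ and it is at the cap. In particular, $s(Q)$ does not depend on $s$.

Raising $s_i$ by one therefore raises $F_\rho(s)$ by an amount in $[0,\mathbb E_\rho[\sigma_i]]$. By (B.2), whenever $s_i<Q$,
$$
0\le h(s+e_i)-h(s)\le\mathbb E_{\rho_s}[\sigma_i]\le Q.\tag{B.4}
$$
So $h$ is nondecreasing, and $0\le h(s)\le Qc(s)$.

**Step 2: Evaluate the uniform plan.** Choose a source uniformly at random for each transmission. Then $\mathbb E[s_i(u+1)]\le1+(1-p/M)\mathbb E[s_i(u)]$, and induction gives
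$$
\mathbb E[s_i(u)]\le M/p+(1-p/M)^u(s_i-1).
$$
Summing over $i$ and $u<Q$ bounds the expected running cost in (B.2) by $2M^2Q/p$. Since $s(Q)$ does not depend on $s$, we may evaluate it from $s=\mathbf 1$, which gives
$$
\mathbb E[h(s(Q))]\le Q\,\mathbb E[c(s(Q))]\le M^2Q/p.
$$
Hence
$$
0\le Q\lambda+h(s)=F_{\rho_s}(s)\le H.\tag{B.5}
$$
Taking $s=\mathbf 1$ shows that $0\le\lambda\le H/Q$, and therefore $h\le H$. Since $f(s)\ge r_i(s)$ coordinatewise, also $0\le D_i\le H$.

**Step 3: Bound the increments.** By (B.3), the running cost of source $i$ alone is at least $\sigma_i^2/2$. All other terms of $F_{\rho_s}(s)$ are nonnegative, so (B.5) gives
$$
(\mathbb E_{\rho_s}[\sigma_i])^2\le\mathbb E_{\rho_s}[\sigma_i^2]\le2H.
$$
Every increment in (B.4) is thus at most $\sqrt{2H}$. The states $f(s)$ and $r_j(s)$ differ only in coordinate $j$, and by at most $s_j$. Hence $D_j(s)\le s_j\sqrt{2H}$. For a maximizing $j$, equation (1) and $h(f(s))\ge h(s)$ yield
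$$
c(s)\le\lambda+\nu_jD_j(s)\le H/Q+s_j\sqrt{2H}.\qquad∎
$$

### B.2. Capped Regret

Here $S^\star(t)$ is the capped age vector of the original oracle, whose decisions may depend on its uncapped ages.

**Proposition 1 (Capped regret).** *Algorithm 1 satisfies*
$$
\sum_{t=1}^T\mathbb E[c(S(t))-c(S^\star(t))]\le H\Big(24\,CT\sqrt{M\ell/L}+2LV_T+1\Big).
$$

*Proof.* **Step 1: Use one bias for both trajectories.** Let $k$ be the learner's episode in slot $t$. Both $k$ and $h_k$ are $\mathcal F_t$-measurable. Suppose that either system is in capped state $s$, selects source $i$, and moves to $s'$. Then
$$
\mathbb E[h_k(s')\mid\mathcal F_t]=h_k(f(s))-\mu_i(t)D_{k,i}(s),
$$
so (1) gives
$$
c(s)\ge\lambda_k+h_k(s)-\mathbb E[h_k(s')\mid\mathcal F_t]+(q_{k,i}-\mu_i(t))D_{k,i}(s).
$$
For the learner, which selects a maximizer, this is an equality. Define
$$
\Phi_k(t):=h_k(S(t))-h_k(S^\star(t)),\qquad
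\varepsilon_t:=(q_{k,I_t}-\mu_{I_t}(t))^++\max_i(\mu_i(t)-q_{k,i})^+.
$$
Subtract the oracle's inequality from the learner's equality. The term $\lambda_k$ cancels, and $0\le D_{k,i}\le H$ gives
$$
c(S(t))-c(S^\star(t))\le\mathbb E[\Phi_k(t)-\Phi_k(t+1)\mid\mathcal F_t]+H\varepsilon_t.
$$
On every sample path, the differences $\Phi_k(t)-\Phi_k(t+1)$ telescope over episode $k$ to at most $2H$. If $N_{\rm ep}$ is the number of episodes, then
$$
\sum_{t=1}^T\mathbb E[c(S(t))-c(S^\star(t))]\le H\,\mathbb E\Big[2N_{\rm ep}+\sum_{t=1}^T\varepsilon_t\Big].\tag{B.6}
$$

**Step 2: Bound the rate errors.** Fix a block, a source $i$, and a positive integer $n$ at most the length of the block. Let $W$ be the sum of $X_t-\mu_i(t)$ over the first $n$ selections of $i$ in that block, or over all of them if there are fewer.

Hoeffding's lemma [13] states that $\mathbb E[e^{\theta(X-\mathbb EX)}]\le e^{\theta^2/8}$ for $X\in[0,1]$ and real $\theta$. Each selection is decided before its outcome. So the running product of $e^{\theta(X_t-\mu_i(t))-\theta^2/8}$ over these selections is a supermartingale, and $\mathbb E[e^{\theta W}]\le e^{n\theta^2/8}$. Taking $\theta=\pm4\sqrt{\ell/n}$ gives
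$$
\Pr\{|W|>\sqrt{n\ell}\}\le2e^{-2\ell}.
$$
There are $MT$ choices of block, source, and $n$. Hence the event $\mathcal G$ that $|W|\le\sqrt{n\ell}$ for all of them has probability at least $1-\delta$.

Let $v_b$ be the total variation of $\mu$ inside block $b$, so that $\sum_bv_b\le V_T$. On $\mathcal G$, for each slot $t$ of an episode $k$ in block $b$, we have $|\widehat\mu_{k,i}-\mu_i(t)|\le\beta_{k,i}+v_b$ whenever $N_{k,i}>0$. Projection onto $[p,P]$ can only move a number toward $\mu_i(t)$, without passing it. Therefore
$$
-v_b\le q_{k,i}-\mu_i(t)\le2\beta_{k,i}+v_b.
$$
If $N_{k,i}=0$, then $0\le q_{k,i}-\mu_i(t)\le1$ instead.

Suppose that slot $t$ is the $n$-th selection of $I_t$ in its block. The stopping rule gives $n\le\max\{1,2N_{k,I_t}\}$. Since $C,\ell\ge1$, both cases imply that, on $\mathcal G$,
$$
\varepsilon_t\le3C\sqrt{\ell/n}+2v_b.\tag{B.7}
$$

**Step 3: Sum over blocks.** Let $n_i$ be the total number of selections of source $i$ in block $b$. By Cauchy–Schwarz, $\sum_i\sqrt{n_i}\le\sqrt{ML}$. The right side of (B.7) therefore sums over the block to at most $6C\sqrt{ML\ell}+2Lv_b$.

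A source with $n_i\ge1$ ends at most $1+\log_2n_i\le2\sqrt{n_i}$ episodes. So the block has at most $1+2\sqrt{ML}\le3\sqrt{ML}$ episodes.

There are at most $2T/L$ blocks. Outside $\mathcal G$ we use $\varepsilon_t\le2$, which adds at most $2T\delta\le1$ to the expectation. Substituting these bounds in (B.6) proves the proposition. ∎

### B.3. Actual AoI Overflow

**Lemma 3 (Overflow).** *Under (3), Algorithm 1 satisfies $\sum_{t=1}^T\mathbb E[Y(t)-c(S(t))]\le1$.*

*Proof.* **Step 1: A large sum-AoI forces an old selection.** The definitions give
$$
Y(t+1)=Y(t)+M-X_tA_{I_t}(t),\qquad c(S(t))\ge\min\{Y(t),Q\}.\tag{B.8}
$$
Suppose that $Y(t)\ge Q/2$. Then $c(S(t))\ge Q/2$, while $H/Q\le Q/4$ by (3). Apply (B.1) to the current planning vector, and then use (3) again:
$$
A_{I_t}(t)\ge S_{I_t}(t)\ge\frac{Q}{4\sqrt{2H}}=\sqrt{\frac{pQ}{96M^2}}\ge\frac{4M}{p}.
$$

**Step 2: Exponential drift.** Put $\eta:=p/(4M)$ and $Z(t):=e^{\eta(Y(t)-Q/2)}$. If $Y(t)\ge Q/2$, then $\eta A_{I_t}(t)\ge1$ by Step 1. The transmission succeeds with conditional probability at least $p$, so
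$$
\mathbb E[Z(t+1)\mid\mathcal F_t]\le e^{p/4}(1-p+p/e)Z(t)\le e^{-p/4}Z(t)\le(1-p/5)Z(t).
$$
If $Y(t)<Q/2$, then $Z(t+1)\le e^{p/4}\le2$. Thus
$$
\mathbb E[Z(t+1)]\le(1-p/5)\mathbb E[Z(t)]+2.
$$
Since $Z(1)\le1$, induction gives $\mathbb E[Z(t)]\le10/p$ for all $t$.

By (B.8) and $x^+\le\eta^{-1}e^{\eta x}$,
$$
Y(t)-c(S(t))\le(Y(t)-Q)^+\le\eta^{-1}e^{-\eta Q/2}Z(t).
$$
Summing expectations and using (3),
$$
\sum_{t=1}^T\mathbb E[Y(t)-c(S(t))]\le\frac{40M}{p^2}\,Te^{-pQ/(8M)}\le\frac{40M}{p^2}\,e^{-200M^3/p^2}\le1.\qquad∎
$$

### B.4. Proof of Theorem 2

Because $Y^\star(t)\ge c(S^\star(t))$,
$$
R^\pi(T)\le\sum_{t=1}^T\mathbb E[c(S(t))-c(S^\star(t))]+\sum_{t=1}^T\mathbb E[Y(t)-c(S(t))].
$$
Proposition 1 and Lemma 3 bound the right side by
$$
H\Big(24\,CT\sqrt{M\ell/L}+2LV_T+1\Big)+1.
$$
Since $H\ge1$ and $CT\sqrt{M\ell/L}\ge\sqrt{MT}\ge2$, this proves (4).

If $L$ has order $M^{1/3}(T/V_T)^{2/3}$, then both $T\sqrt{M/L}$ and $LV_T$ have order $M^{1/3}V_T^{1/3}T^{2/3}$. Together with $\ell\le4\log(MT)$, this gives (5). ∎
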